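# SLIDING MODES WITH DEGENERATE ENDPOINT CONSTRAINTS: EXCEPTIONAL VALUES, POLYNOMIAL CUSPS AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a system with a compact control set, we study the values $c$ for which some sliding mode satisfying an endpoint constraint $K=c$ is not a limit of ordinary trajectories satisfying it. No surjectivity is assumed. Processes of corank at most one contribute a null set of such values, but for a $C^\infty$ system these values can fill a square. For systems analytic in the state and measurable in time they form a meagre set. If the attainable values have positive measure, this set is a countable union of sets whose points are tips of exterior polynomial cusps. Conversely, every such set arises from polynomial systems, up to a countable decomposition. The almost-everywhere approximation theorem for analytic systems is therefore equivalent to a geometric statement of Nikodym type, which is not decided here. Its special case for time-varying single-input bilinear systems already implies the upper Minkowski form of the Kakeya conjecture in all dimensions, for segments and for polynomial arcs.

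**Key words:** sliding modes, relaxation gap, bang-bang principle, polynomial cusp, Kakeya set.

## 1. EXCEPTIONAL VALUES OF AN ENDPOINT CONSTRAINT

On an interval $[0,T]$ we are given a system and a constraint

$$\dot x=f(x,u,t),\quad u\in U,\quad x(0)\in X_0,\qquad K(x(0),x(T))=c\in\mathbb R^s. \tag{1}$$

Here $x\in\mathbb R^m$, $U$ is a compact metric space, $X_0$ is an affine subspace (possibly a point), and $K\in C^1$. The functions $f,f_x$ are measurable in $t$, continuous in $(x,u)$, and bounded for bounded $x$. Mixed constraints involving $x$ are not considered.

A *process* is a pair $\omega=(a,\mu)$, where $a\in X_0$ and $\mu_t$ is a measurable family of probability measures on $U$. Its *sliding trajectory* $x_\omega$ solves

$$\dot x=\int_U f(x,u,t)\,\mu_t(du),\qquad x(0)=a .$$

Its *value* is $\Phi(\omega)=K(x_\omega(0),x_\omega(T))$. The trajectory is *ordinary* if the $\mu_t$ are Dirac measures. We assume that trajectories with $a$ in a bounded set exist on $[0,T]$ and are uniformly bounded. This holds in all our examples, which are triangular or bilinear.

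The following facts are standard (Filippov, 1962; Warga, 1972). With the weak-* topology on $\mu$, the processes form a convex, locally compact, separable metrizable space in which ordinary processes are dense. The map $\omega\mapsto x_\omega\in C[0,T]$ is continuous. Every $x_\omega$ solves $\dot x=\sum_1^{m+1}\alpha^i(t)f(x,u^i(t),t)$ for some measurable controls $u^i$ and convex weights $\alpha^i$.

Let $\mathcal R$ and $\mathcal O$ be the sets of values of sliding and of ordinary trajectories. The set $\mathcal R$ is $\sigma$-compact. Call $x_\omega$ *realizable* if it is a uniform limit of ordinary trajectories with exactly the value $\Phi(\omega)$. The *exceptional set* $\mathcal E$ consists of the values of non-realizable trajectories. Clearly $\mathcal R\setminus\mathcal O\subset\mathcal E$. For $c\notin\mathcal E$, passing to sliding modes does not change the infimum of any continuous functional of the trajectory under (1).

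For an open set $V\subset C[0,T]$, let $\mathcal R(V)$ and $\mathcal O(V)$ be the values of sliding and of ordinary trajectories lying in $V$. Then

$$\mathcal E=\bigcup_V\big(\mathcal R(V)\setminus\mathcal O(V)\big), \tag{2}$$

where $V$ runs over a countable base.

Dmitruk (2002) proves realizability, also under mixed constraints, when the linearized constraints are onto and the weights $\alpha^i$ are bounded away from zero. Normality conditions for the absence of a gap go back to Warga (1971); see also (Palladino and Vinter, 2014) and, for higher-order conditions in impulsive problems, (Motta, Palladino and Rampazzo, 2026). These results exclude degenerate processes by hypothesis. For linear systems no such hypothesis is needed, by the bang-bang principle (LaSalle, 1960), but that principle fails for bilinear systems (Sussmann, 1972). Our question is which values $c$ are actually lost when degenerate processes are admitted.

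Processes $\omega_0,\dots,\omega_k$ span a *simplex* of processes $\omega(\lambda)=\sum\lambda_j\omega_j$. We need the approximation lemma of Gamkrelidze (1978) in the following form.

**Lemma 1.** For every simplex and every $\varepsilon>0$ there are ordinary trajectories $y_\lambda$, continuous in $\lambda$, with $\|y_\lambda-x_{\omega(\lambda)}\|_C\le\varepsilon$.

*Proof.* By density and continuity we may assume that the vertices are ordinary, with controls $u_j$. Divide $[0,T]$ into $n$ equal intervals. On each of them apply $u_0,\dots,u_k$ in turn, for the fractions $\lambda_0,\dots,\lambda_k$ of its length. Take the initial state of $\omega(\lambda)$. These processes are continuous in $\lambda$ and converge to $\omega(\lambda)$ uniformly in $\lambda$ as $n\to\infty$. □

## 2. PROCESSES OF CORANK ONE

Let $\Psi_\omega$ solve $\dot\Psi=-\Psi\int f_x(x_\omega,u,t)\,\mu_t(du)$ with $\Psi(T)=K_{x(T)}$. The directional derivatives of $\Phi$ are

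$$\Phi'(\omega)(\omega'-\omega'')=(K_{x(0)}+\Psi_\omega(0))(a'-a'')+\int_0^T\!\Psi_\omega\!\int_U f(x_\omega,u,t)\,(\mu'_t-\mu''_t)(du)\,dt .$$

Weak-* convergence of the coefficients of a linear equation gives uniform convergence of its solutions. Hence this expression is jointly continuous in $(\omega,\omega',\omega'')$. The same fact underlies the nonlocal covering theorem of Dmitruk (2002).

Let $\mathcal K(\omega)$ be the convex cone generated by all vectors $\Phi'(\omega)(\omega'-\omega)$. The classical regularity condition is $\mathcal K(\omega)=\mathbb R^s$. We say that $\omega$ has *corank at most one* if $\mathcal K(\omega)+\ell=\mathbb R^s$ for some line $\ell$. This holds, for example, if the cone contains a hyperplane or has an interior point.

**Theorem 1.** The values of non-realizable processes of corank at most one form a set of Lebesgue measure zero. If $s=1$, the whole set $\mathcal E$ is at most countable.

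*Proof.* Fix $V$ and a process $\omega_0$ of corank at most one with trajectory in $V$. Write $\Phi=(\Phi_1,\Phi_2)\in\mathbb R^{s-1}\times\mathbb R$, with $\ell$ as the last axis. There are $\kappa>0$ and an affine map $z\mapsto q(z)$ of the unit ball $B\subset\mathbb R^{s-1}$ into a simplex of processes such that

$$\Phi_1'(\omega_0)(q(z)-\omega_0)=\kappa z.$$

By continuity there are $\tau_0\in(0,1)$ and a neighborhood of $\omega_0$ such that, for $\omega$ in it, $0\le\tau\le\tau_0$ and $z\in B$, the process $(1-\tau)\omega+\tau q(z)$ has its trajectory in $V$ and

$$|\Phi_1((1-\tau)\omega+\tau q(z))-\Phi_1(\omega)-\tau\kappa z|\le\tau\kappa/3. \tag{3}$$

Choose a smaller compact convex neighborhood $W$ such that $|\Phi_1'(\omega)(\omega'-\omega'')|\le\tau_0\kappa/3$ for $\omega,\omega',\omega''\in W$.

Suppose that $\omega_\pm\in W$ have values $(c_1,c_\pm)$ and that $c_-<c_2<c_+$. We claim that $(c_1,c_2)\in\mathcal O(V)$. For $\theta\in[0,1]$ put

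$$\omega_\theta=(1-\theta)\omega_-+\theta\omega_+,\quad \tau=\tau_0\min(\theta,1-\theta),\quad P(\theta,z)=(1-\tau)\omega_\theta+\tau q(z).$$

The choice of $W$ gives $|\Phi_1(\omega_\theta)-c_1|\le\tau\kappa/3$. By (3),

$$\langle\Phi_1(P)-c_1,z\rangle\ge\tau\kappa/3\quad\text{for } |z|=1.$$

For small $\theta_0>0$ we also have $\Phi_2(P)<c_2$ at $\theta=\theta_0$ and $\Phi_2(P)>c_2$ at $\theta=1-\theta_0$. Thus $\Phi(P)-(c_1,c_2)$ points strictly outward on the boundary of the cylinder $B\times[\theta_0,1-\theta_0]$. This persists when $P$ is replaced by a close ordinary family from Lemma 1. Brouwer's theorem proves the claim.

Consequently $\Phi(W)\setminus\mathcal O(V)$ consists of extreme points of the sections of the compact set $\Phi(W)$ by lines parallel to $\ell$. It lies in the graphs of two semicontinuous functions, so it is null. For $s=1$ it has at most two points. Countably many pairs $(V,W)$ suffice, and for $s=1$ every process has corank at most one. □

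## 3. A SMOOTH SYSTEM WITH A SQUARE OF EXCEPTIONAL VALUES

All our examples contain the equation

$$\dot\xi=u,\qquad u\in\{-1,1\},\qquad \xi(0)=0. \tag{4}$$

Starting from $t=1$, place consecutive intervals $I_1,J_1,I_2,J_2,\dots$ with $|I_i|=i^{-2}/4$ and $|J_i|=i^{-2}$. They end before $t=4$. Put $\eta_i=i^2\xi$. Three observations will be used.

(a) Along any trajectory, $\eta_i$ varies by at most $1/4$ on $I_i$.

(b) For every sequence $\sigma\in\{0,1\}^{\mathbb N}$ there is a sliding trajectory with $\eta_i\equiv\sigma_i$ on $I_i$ for all $i$.

(c) An ordinary trajectory $\xi$ is not constant on any interval.

**Theorem 2.** There is a $C^\infty$ system with $U=\{-1,1\}$, a fixed initial state and a linear map $K$ into $\mathbb R^2$ such that $\mathcal R=[0,1]^2$, while every point of $\mathcal O$ has a dyadic rational coordinate.

*Proof.* Take smooth functions $\beta_i\ge0$ supported in $I_i$, with integral 1, obtained by rescaling one function. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. Put

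$$\varepsilon_i=e^{-\sqrt i},\qquad \varphi_i(w)=1-\chi\Big(\frac{w-\varepsilon_{i+1}}{\varepsilon_i-\varepsilon_{i+1}}\Big),\qquad b_{2k-1}=2^{-k}e_1,\quad b_{2k}=2^{-k}e_2 .$$

Add to (4), with zero initial data, the equations

$$\dot w=200\sum\varepsilon_i\beta_i(t)\,\eta_i^2(1-\eta_i)^2,\qquad \dot z=\sum b_i\beta_i(t)\,\chi(\eta_i)\varphi_i(w).$$

Let $T=4$ and $K=z(T)$. The terms of each series have disjoint supports in $t$, and each of their derivatives tends to zero locally uniformly as $i\to\infty$. So the system is $C^\infty$.

We always have $z(T)=\sum\lambda_ib_i$ with $\lambda_i\in[0,1]$. The trajectories in (b) give $w\equiv0$ and $\lambda_i=\sigma_i$. Hence $\mathcal R=[0,1]^2$.

For an ordinary trajectory, $w>0$ after $I_1$ by (c), so only finitely many $\lambda_i$ are nonzero. Suppose that $0<\lambda_i<1$. If $\eta_i$ enters $(1/3,2/3)$ on $I_i$, then it stays in $[1/12,11/12]$ by (a), and $w$ grows by at least $\varepsilon_i$. Otherwise $\chi(\eta_i)\equiv1$ on $I_i$, and $\varphi_i(w)<1$ somewhere on $I_i$. In both cases $w\ge\varepsilon_{i+1}$ at the end of $I_i$, so all later $\lambda_j$ vanish. Thus at most one $\lambda_i$ is not an integer, and one coordinate of $z(T)$ is dyadic. □

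So the corank restriction in Theorem 1 cannot be dropped. The binary mechanism comes from Kupka (1965), and it was realized in an endpoint map by Lerario, Rizzi and Tiberio (2026) to disprove the Sard conjecture. The tree-like set $\mathcal O$ recalls the map of Kaufman (1979). The added ingredient is the variable $w$, which switches off the remaining digits for every ordinary control.

## 4. ANALYTIC SYSTEMS AND POLYNOMIAL CUSPS

Call the system *analytic* if $K$ is real-analytic and every point of $\mathbb R^m$ has a complex neighborhood to which all the maps $f(\cdot,u,t)$ extend holomorphically, with a common bound. The dependence on $t$ remains only measurable. For every simplex, $\lambda\mapsto\Phi(\omega(\lambda))$ is then analytic in a neighborhood of the simplex in its affine hull.

**Definition.** A set $Z\subset\mathbb R^s$ is *cuspidal* if for every $z\in Z$ there are a polynomial curve $\gamma$ with $\gamma(0)=z$, an integer $D\ge1$ and $\tau_0\in(0,1]$ such that

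$$\operatorname{dist}(\gamma(\tau),Z)\ge\tau^D,\qquad 0<\tau\le\tau_0. \tag{5}$$

This is a pointwise, exterior version of the cusp condition of Pawłucki and Pleśniak (1986). A cuspidal set is nowhere dense, since each of its points is a limit of points outside its closure.

**Lemma 2.** If the system is analytic and $\mathcal R$ has positive measure, then $\Phi$ has rank $s$ at an interior point of some simplex.

*Proof.* Let $r$ be the largest rank of $\Phi$ over all simplices, and suppose that $r<s$. It is attained at an interior point $\omega_*$ of some simplex $\Delta$. By the rank theorem, $\Phi$ maps a small neighborhood of $\omega_*$ in $\Delta$ onto an $r$-dimensional analytic manifold $M$.

The set $M$ lies locally in complex hypersurfaces of $\mathbb C^s$, so it is locally pluripolar. By the theorem of Josefson (1978), every locally pluripolar set is globally pluripolar. Thus some plurisubharmonic function $\psi\not\equiv-\infty$ on $\mathbb C^s$ equals $-\infty$ on $M$.

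Add an arbitrary process $\omega$ to $\Delta$ as a new vertex. The rank of $\Phi$ on the enlarged simplex is still $r$ near $\omega_*$, and it is already attained along $\Delta$. By the rank theorem, the analytic arc

$$h(\tau)=\Phi((1-\tau)\omega_*+\tau\omega)$$

lies in $M$ for small $\tau$. The function $\psi\circ h$ is subharmonic in a connected complex neighborhood of $[0,1]$ and equals $-\infty$ on a segment. Hence it equals $-\infty$ identically, and $\psi(\Phi(\omega))=-\infty$.

So $\mathcal R\subset\{\psi=-\infty\}\cap\mathbb R^s$. This set is null, by Fubini's theorem and the fact that polar subsets of the real line have zero length. This is a contradiction. □

**Theorem 3.** For an analytic system the set $\mathcal E$ is meagre. If $\mathcal R$ has positive measure, then $\mathcal E$ is a countable union of cuspidal sets.

*Proof.* If $\mathcal R$ is null, it is meagre because it is $\sigma$-compact. Otherwise, by (2), it suffices to show that each $Z=\mathcal R(V)\setminus\mathcal O(V)$ is cuspidal.

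By Lemma 2 there is an affine map $z\mapsto q(z)$ of the unit ball of $\mathbb R^s$ into a simplex such that $\Phi\circ q$ has an invertible derivative at 0. Let $x_\omega\in V$, and put

$$H(\tau,z)=\Phi((1-\tau)\omega+\tau q(z)),\qquad \Lambda(\tau)=H_z(\tau,0).$$

The function $\det\Lambda(\tau)$ is analytic on $[0,1]$ and nonzero at $\tau=1$. Hence $\|\Lambda(\tau)^{-1}\|\le C\tau^{-k}$ for some integer $k$ and all small $\tau>0$.

Fix a small $\tau>0$. The trajectories of the family lie in $V$, and

$$|H(\tau,z)-H(\tau,0)-\Lambda(\tau)z|\le C\tau^{2k+2}\quad\text{for } |z|\le\tau^{k+1}.$$

Lemma 1 gives ordinary trajectories in $V$ whose values $\tilde H(z)$ are continuous in $z$ and differ from $H(\tau,z)$ by at most $\tau^{2k+2}$. If $|c-H(\tau,0)|\le\tau^{2k+2}$, the map

$$z\mapsto z-\Lambda(\tau)^{-1}(\tilde H(z)-c)$$

sends the ball of radius $\tau^{k+1}$ into the ball of radius $C\tau^{k+2}$, hence into itself. A fixed point gives $c\in\mathcal O(V)$.

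Therefore $\operatorname{dist}(H(\tau,0),Z)\ge\tau^{2k+2}$ for small $\tau>0$. The Taylor polynomial of $H(\tau,0)$ of degree $2k+3$ starts at $\Phi(\omega)$ and satisfies (5) with $D=2k+3$. □

Passing to nearby points of full rank is an idea familiar from Krener (1974). The next section shows that the cusp obtained in this way is the only restriction on exceptional sets.

## 5. REALIZATION OF CUSPIDAL SETS

Call a system *polynomial* if $U$ lies in a Euclidean space, the initial state is fixed, $K$ is a polynomial, and $f$ is a polynomial in $(x,u)$ with bounded measurable coefficients.

Let $\Gamma$ be a nonempty compact set in a finite-dimensional normed space. A polynomial system *generates $\Gamma$ with precision $(D,\varepsilon)$* if it has a vector state $p$ and a scalar state $w$ with the following properties.

(i) Every point of $\Gamma\times\{0\}$ equals $(p(T),w(T))$ for some sliding trajectory.

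(ii) Every ordinary trajectory satisfies $0<w(T)\le1$ and $\operatorname{dist}(p(T),\Gamma)\le\varepsilon\,w(T)^D$.

The difficulty is that the error in $p$ must be of arbitrarily high order in the penalty $w$. We obtain this by assembling $p$ from binary digits.

Fix $D$, put $M=3D$, and let $\chi$ now be the polynomial of degree $2M-1$ with $\chi(\eta)=O(\eta^M)$ at 0 and $\chi(\eta)-1=O((\eta-1)^M)$ at 1. For a trajectory of (4) define

$$\lambda_i=\frac1{|I_i|}\int_{I_i}\chi(\eta_i)\,dt,\qquad w_0=\sum_i\int_{I_i}\xi^2(i^{-2}-\xi)^2\,dt .$$

The number $w_0$ is uniformly bounded, and it is positive for ordinary trajectories by (c). The trajectories in (b) give $w_0=0$ and $\lambda_i=\sigma_i$.

**Lemma 3.** For every trajectory there is $\sigma\in\{0,1\}^{\mathbb N}$ such that

$$|\lambda_i-\sigma_i|\le C\,i^{18D}w_0^D\quad\text{for all } i, \tag{6}$$

where $C$ depends only on $D$.

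*Proof.* Let $\sigma_i\in\{0,1\}$ be nearest to $\eta_i$ at the left end of $I_i$. By (a), $|\eta_i-(1-\sigma_i)|\ge1/4$ on $I_i$. Put

$$d=\max_{I_i}|\eta_i-\sigma_i|\le6i^2,\qquad e=\min(d,1/4)\ge d/(24i^2).$$

Since $|\dot\eta_i|\le i^2$, we have $|\eta_i-\sigma_i|\ge d/2$ on a subinterval of length $i^{-2}e/2$. The integrand of $w_0$ equals $i^{-8}\eta_i^2(1-\eta_i)^2$ on $I_i$. Hence

$$w_0\ge i^{-10}d^2e/128,\qquad\text{so}\qquad d\le Ci^4w_0^{1/3}.$$

It remains to use $|\chi(\eta_i)-\sigma_i|\le Cd^M(1+d)^{M-1}\le Ci^{2M}d^M$. □

Suppose that vectors $b_i$ satisfy $\sum|b_i|i^{18D}<\infty$. The equation $\dot p=4i^2b_i\chi(i^2\xi)$ on $I_i$, with $\dot p=0$ elsewhere, then has bounded coefficients. It gives $p(T)=p(0)+\sum\lambda_ib_i$. We call $p$ the *register with weights $b_i$* and write $p[\sigma]=p(0)+\sum\sigma_ib_i$.

In the next two lemmas $T=5$. The state $w$ starts at zero and accumulates $w_0$ together with an additional nonnegative penalty. It is bounded by a constant independent of $\Gamma$. Dividing $w$ by this constant gives the normalization in (ii).

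**Lemma 4.** Every nonempty compact set $\Gamma$ of diameter at most $\rho$ is generated with precision $(D,C\rho)$, where $C$ depends only on $D$ and the ambient space.

*Proof.* Up to a constant factor in $\rho$, we may assume that $\Gamma\subset p_0+[0,\rho]^\nu$. Put $\nu'=4D\nu$. Take registers $p\in\mathbb R^\nu$ and $q\in\mathbb R^{\nu'}$, with $p(0)=p_0$ and $q(0)=0$, whose weights are

$$b_{\nu(k-1)+j}=\rho2^{-k}e_j\quad(1\le j\le\nu),\qquad c_{\nu'(k-1)+j}=3^{-k}e_j\quad(1\le j\le\nu').$$

Suppose that $\sigma,\sigma'$ first differ at an index $i$ with $\nu'(k-1)<i\le\nu'k$. Then $|q[\sigma]-q[\sigma']|\ge3^{-k}/2$, whereas $|p[\sigma]-p[\sigma']|\le C\rho2^{-4Dk}$. Thus

$$|p[\sigma]-p[\sigma']|\le C\rho\,|q[\sigma]-q[\sigma']|^{2D}. \tag{7}$$

The set $Q=\{q[\sigma]:p[\sigma]\in\Gamma\}$ is compact. Introduce a second control $v\in Q$, and put $\dot w=|q-v|^2$ on $[4,5]$. Property (i) follows from (b), with $v\equiv q[\sigma]$.

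For an ordinary trajectory write $w=w(T)$, and take $\sigma$ from Lemma 3. We have $\operatorname{dist}(q(T),Q)\le w^{1/2}$. By (6),

$$|q(T)-q[\sigma]|\le Cw^D\le Cw^{1/2},\qquad |p(T)-p[\sigma]|\le C\rho w^D .$$

Hence $|q[\sigma]-q[\sigma']|\le Cw^{1/2}$ for some $\sigma'$ with $p[\sigma']\in\Gamma$. Now (7) gives (ii). □

For sums of rapidly shrinking finite sets, the second control is unnecessary.

**Lemma 5.** Let $\Gamma=p_0+\Gamma_1+\Gamma_2+\cdots$, where the $\Gamma_j$ are finite and nonempty. Put $N_j=\#\Gamma_1+\dots+\#\Gamma_j$, and suppose that

$$|b|\le\rho N_j^{-44D^2}\quad\text{for all } b\in\Gamma_j .$$

Then $\Gamma$ is generated with precision $(D,C\rho)$ by a system whose only control is that of (4). Here $C$ depends only on $D$.

*Proof.* List the elements of $\Gamma_j$ as $b_i$, $N_{j-1}<i\le N_j$, where $N_0=0$. Call this range of indices the $j$-th block. Let $p$ be the register with these weights and with $p(0)=p_0$.

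Put $a=18D+2$. Let $q$ be the scalar register with $q(0)=0$ and weight $N_j^{-a}$ throughout the $j$-th block. On the interval $J_{N_j}$ put

$$\dot w=(q-q_j)^2,\qquad q_j=N_1^{-a}+\dots+N_j^{-a}.$$

Sequences with exactly one digit 1 in each block give (i).

For an ordinary trajectory write $w=w(T)$ and take $\sigma$ from Lemma 3. Then $|p(T)-p[\sigma]|\le C\rho w^D$. If every block of $\sigma$ contains exactly one digit 1, we are done.

Otherwise let $j$ be the first block that does not. The sum of the weights of $q$ selected by $\sigma_1,\dots,\sigma_{N_j}$ differs from $q_j$ by at least $N_j^{-a}$. By (6), it differs from the actual value of $q$ on $J_{N_j}$ by at most $Cw^D$. On that interval $q$ is constant, so $|q-q_j|\le N_jw^{1/2}$. It follows that

$$N_j^{-a-1}\le Cw^{1/2}.$$

Correct $\sigma$ in the blocks $j,j+1,\dots$ so that each contains exactly one digit 1. This moves $p[\sigma]$ into $\Gamma$, by a distance at most

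$$\rho\sum_{l\ge j}N_l^{1-44D^2}\le2\rho N_j^{2-44D^2}\le C\rho w^D .$$

The last step uses $44D^2-2\ge2D(a+1)$. □

Now let $p$ take values in the space of polynomial curves of degree at most $d$ in $\mathbb R^s$, normed by $\max_{[0,1]}|p(\tau)|$. Suppose that all curves of $\Gamma$ satisfy (5), with the same $Z,D,\tau_0$. Suppose also that $\Gamma$ is generated with precision $(D,\tau_0^D/3)$. Define the polynomial endpoint map

$$K=\text{the point of the curve }p(T)\text{ at the parameter }\tau_0w(T). \tag{8}$$

By (i), every tip $\gamma(0)$ with $\gamma\in\Gamma$ belongs to $\mathcal R$. By (ii), every ordinary trajectory satisfies

$$\operatorname{dist}(K,Z)\ge\tfrac23(\tau_0w(T))^D>0. \tag{9}$$

**Theorem 4.** Every cuspidal set $Z\subset\mathbb R^s$ is a countable union of sets, each of which is contained in $\mathcal R\setminus\mathcal O$ for some polynomial system with $s$ endpoint constraints. These systems can be chosen so that $\mathcal O$ has nonempty interior.

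*Proof.* For each $z\in Z$ choose a curve $\gamma_z$ as in (5), with rational $\tau_0$. Divide $Z$ into countably many parts on which the degree, $D$ and $\tau_0$ are fixed. Subdivide further, so that on each part the closure $\Gamma$ of $\{\gamma_z\}$ is small enough for Lemma 4 to give precision $(D,\tau_0^D/3)$. Inequality (5) passes to the closure. Hence (8) and (9) prove the first assertion.

For the second, freeze all states on $[5,6]$ and divide this interval into $s$ equal parts. Add a state $y\in\mathbb R^s$ with $y(0)=0$, where $\dot y_j=u$ on the $j$-th part and $\dot y_j=0$ elsewhere. Then $|y|\le1$. Add $\frac13(\tau_0w(T))^Dy(T)$ to $K$. The tips remain in $\mathcal R$, and $\mathcal O$ still avoids $Z$ by (9). Varying an ordinary control on $[5,6]$ now gives a cube of values. □

Theorems 3 and 4 show that the exceptional sets of analytic systems with $\mathcal R$ of positive measure generate the same $\sigma$-ideal as the cuspidal sets. For example, graphs of Hölder functions are cuspidal. So for $s\ge2$ the set $\mathcal R\setminus\mathcal O$ of a polynomial system can have Hausdorff dimension arbitrarily close to $s$. The two theorems also give the following criterion.

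**Corollary.** For each $s$ the following statements are equivalent.

1. For every analytic system with $s$ endpoint constraints and almost every $c$, all sliding trajectories with value $c$ are realizable.
2. For every polynomial system with $s$ endpoint constraints, $\mathcal R\setminus\mathcal O$ is null.
3. Every cuspidal subset of $\mathbb R^s$ is null.

These statements hold for $s=1$ by Theorem 1. We neither prove nor disprove them for $s\ge2$. The thickness $\tau^D$ in (5) is essential: Nikodym (1927) constructed a planar set of positive measure, each point of which lies on a line meeting the set nowhere else.

## 6. BILINEAR SYSTEMS AND KAKEYA SETS

The almost-everywhere question already contains the Kakeya problem for the systems

$$\dot X=(A(t)+uB)X,\qquad X(0)=X^0,\qquad K=SX(T). \tag{10}$$

Here $u$ is scalar, $A(t)$ is a bounded measurable matrix, and $B,S$ are constant matrices.

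**Theorem 5.** Suppose that for every system (10), in all dimensions, almost every value attained with $|u(t)|\le1$ is also attained with $|u(t)|=1$. Let $n,d\ge1$, and let $E\subset\mathbb R^n$ be a bounded set that contains, for each $v\in[0,1]^n$, a polynomial arc

$$P_v([0,1]),\qquad P_v(t)=vt^d+\text{terms of lower degree}.$$

Then $E$ has upper Minkowski dimension $n$.

*Proof.* Suppose that the dimension is smaller. Then for some $\kappa\in(0,1]$ and all $h\le1$, the set $E$ can be covered by $Ch^{\kappa-n}$ balls of radius $h$. We construct a system (10) for which $\mathcal R\setminus\mathcal O$ is not null.

The polynomials $\gamma_v(\tau)=\tau^dP_v(1/\tau)$ have uniformly bounded coefficients, since $E$ is bounded. Moreover,

$$\gamma_v(0)=v,\qquad \gamma_v(\tau)\in\tau^dE\quad\text{for }\tau\ge1. \tag{11}$$

Choose, in this order,

$$\theta=\frac{\kappa}{4dn},\qquad D=\lceil4/\theta\rceil,\qquad \varepsilon=\frac1{12n\cdot44D^2},\qquad k=\Big\lceil\frac6{\varepsilon\kappa}\Big\rceil .$$

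Constants below may depend on these parameters, but not on $l$ or $\tau$.

*A family of curves.* Put $a_1=2^{-\lceil1/\varepsilon\rceil}$. Let $L_l$ be the least power of 2 that is at least $a_l^{-\varepsilon}$, and put $a_{l+1}=a_l/L_l$ and $r_l=a_l^\theta$. The sequence $L_l$ is nondecreasing, and

$$2\le a_l^{-\varepsilon}\le L_l\le a_l^{-2\varepsilon},\qquad a_l^2\le a_{l+1}\le a_l/2. \tag{12}$$

Let $\Gamma_*$ consist of all curves

$$\gamma(\tau)=\sum_{l\ge1}a_l\gamma_{v_l}(\tau/r_l),\qquad v_l\in L_l^{-1}\{0,\dots,L_l-1\}^n. \tag{13}$$

The coefficients of the $l$-th term are at most $Ca_l^{1-\theta d}\le Ca_l^{1/2}$. So $\Gamma_*$ is a compact family of polynomial curves, uniformly Lipschitz on $[0,1]$. Its tips $\sum a_lv_l$ fill the cube $[0,a_1]^n$.

Fix $l\ge2$ and $\tau\in[r_l,r_{l-1}]$, and put $h_l=a_{l+1}L_l^{2\theta d}$. We estimate three parts of the sum (13).

The sum of the terms before the $l$-th takes at most $(L_1\cdots L_{l-1})^n\le a_l^{-n}$ values.

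By (11), the $l$-th term lies in a copy of $E$ dilated by $a_l(\tau/r_l)^d\le a_lL_l^{\theta d}$. Covering $E$ at scale $1/L_l$, we cover this copy by $CL_l^{n-\kappa}$ balls of radius $h_l$.

The sum of the later terms has norm at most

$$C\sum_{j>l}a_j(r_{l-1}/r_j)^d\le Ca_{l+1}(L_{l-1}L_l)^{\theta d}\le Ch_l .$$

Thus $\{\gamma(\tau):\gamma\in\Gamma_*\}$ is covered by balls of radius $Ch_l$ whose total volume is at most

$$Ca_l^{-n}L_l^{n-\kappa}h_l^n=CL_l^{-\kappa/2}. \tag{14}$$

*A cuspidal set of positive measure.* Let $s=nk$, and let $\Gamma=(\Gamma_*)^k$ be the family of product curves in $\mathbb R^s$. Denote by $Y_l$ the union of the open balls with centers $\gamma(\tau)$ and radii $\tau^D$, over $\gamma\in\Gamma$ and $\tau\in[r_l,r_{l-1}]$. For these $\tau$, (12) gives

$$\tau^D\le a_{l-1}^4\le a_{l+1}\le h_l .$$

Choose an $a_{l+1}$-net of $[r_l,r_{l-1}]$, and apply (14) at each of its points in every factor. This gives

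$$\operatorname{vol}Y_l\le Ca_{l+1}^{-1}L_l^{-k\kappa/2}\le Ca_l^{-2+\varepsilon k\kappa/2}\le Ca_l .$$

Hence for large $l_0$ the compact set

$$Z=[0,a_1]^s\setminus\bigcup_{l>l_0}Y_l$$

has positive measure. Its points are tips of curves in $\Gamma$, and all curves in $\Gamma$ satisfy (5) with $\tau_0=r_{l_0}$.

*The control system.* By (13), $\Gamma$ is a sum of finite sets, one for each level $l$ and each of the $k$ factors. Order them by level. The elements at level $l$ have norm at most $Ca_l^{1/2}$. The total number $N$ of elements up to that level satisfies

$$N\le klL_l^n\le Ca_l^{-3\varepsilon n}.$$

Consequently $|b|N^{44D^2}\le Ca_l^{1/4}$ for an element $b$ at level $l$.

Fix the summands of sufficiently many initial levels in all possible ways. This covers $\Gamma$ by finitely many subsets, each of which Lemma 5 generates with precision $(D,\tau_0^D/3)$. The tips of one of them meet $Z$ in a set of positive measure. By (8) and (9), this set lies in $\mathcal R\setminus\mathcal O$.

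It remains to put the system in the form (10). We have $\dot\xi=u$. The derivatives $\dot p,\dot q$ are polynomials in $\xi$ of degree less than $2M$. The derivative $\dot w$ is the sum of a quartic in $\xi$ and a quadratic in $q$.

Give $\xi$ weight 1, the components of $p$ and $q$ weight $2M$, and $w$ weight $4M$. Differentiation along the system does not increase weighted degree. Let $X$ be the vector of all monomials, including 1, whose weighted degree is at most that of $K$. Then $X$ satisfies (10), with $B$ representing $\partial/\partial\xi$, and $K$ is linear in $X(T)$. This contradicts the hypothesis. □

For $d=1$ the conclusion is the Kakeya conjecture for upper Minkowski dimension, since a bounded set containing a unit segment in every direction has a dilate of the required kind. That conjecture was proved in the plane by Davies (1971) and in $\mathbb R^3$ by Wang and Zahl (2025), and a proof in $\mathbb R^4$ is given in the preprint (OpenAI, 2026). None of these results is used here. For algebraic curves over finite fields see (Ellenberg, Oberlin and Tao, 2010).

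The inversion in (11) and the passage to Cartesian powers follow the argument by which Keleti (2016) derived Kakeya bounds from his line segment extension conjecture. The superposition (13) supplies in addition the polynomial thickness at all scales and the sum structure needed for a single input. We do not claim a converse to Theorem 5.
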